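# Coulomb Autoencoders Freeze Before They Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training on a large sample is expected to approximate training on the true distribution. In this work, we show that this fails for the Coulomb autoencoders of Sansone, Tiomoko Ali and Sun. We study invertible encoders whose last layer, with $r$ features and $h\ge2$ outputs, is trained by gradient flow together with any smooth decoder. (i) We identify the large-sample limit of training, which is random. Codes become pinned to prior samples at a rate that does not vanish with the sample size, and the encoder freezes after $r$ pins. (ii) We prove that, from an isotropic start near a nondegenerate minimizer of the regularizer, the frozen encoder keeps on average at least a fraction $e^{-2/h}$ of its excess loss. This holds for every $r$, even with infinitely many samples. (iii) We prove that the Coulomb exponent is exactly critical.

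## 1 Introduction

Generative autoencoders are trained to reconstruct the data while matching the distribution of the codes to a prior. Wasserstein autoencoders [2] measure the mismatch by a maximum mean discrepancy (MMD), and Coulomb autoencoders [1] take its kernel to be the fundamental solution of the Laplacian.

Two arguments support this choice in [1]. The first concerns optimization: the empirical MMD is harmonic in the codes, so it has no strict local minima away from its singularities. The second concerns generalization: for a fixed encoder and a bounded kernel, the empirical objective concentrates around the population objective. But the Coulomb kernel is unbounded, and a trained encoder depends on the sample. This suggests a question that joins the two arguments. *As the sample grows, does gradient flow on the empirical Coulomb objective approach gradient flow on the population objective?*

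The answer is negative, and harmonicity is the reason. A flow that approaches a minimizer must contract volumes, and the gradient flow of a harmonic function preserves them. The missing volume disappears into the singularities, where a code meets a prior sample. Our first contribution turns this observation into an exact limit theorem for the whole training run. Our second contribution is a sharp lower bound on the loss that remains when training stops. Our third contribution shows that less singular power kernels recover the population flow, while slightly more singular ones are captured at once.

Section 2 states and proves these results. Section 3 compares them with earlier work, and Section 4 solves an example in closed form.

## 2 Formulation and Theoretical Analysis

The data have law $\mu$ on a compact set $\Omega\subset\mathbb R^d$, and the prior has density $p$ on $\mathbb R^h$, with $h\ge2$. The Coulomb kernel is $k(u)=-\frac1{2\pi}\ln|u|$ for $h=2$ and $k(u)=|u|^{2-h}/((h-2)\mathcal S_h)$ for $h>2$, where $\mathcal S_h$ is the area of the unit sphere. Thus $-\Delta k=\delta_0$.

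The encoder is
$$f_W(x)=\psi(x)+W\phi(x),\qquad W\in\mathbb R^{h\times r},$$
with $\psi$ and $\phi$ fixed. The full parameter is $\theta=(W,\gamma)$, where $\gamma$ parameterizes a decoder $g_\gamma$. We write $\mathcal R(\theta,x)$ for the reconstruction loss, for example $|x-g_\gamma(f_W(x))|^2$. We assume the following throughout.

1. All balls satisfy $\mu(B(x,s))\le Cs^h$, and $p$ is a Schwartz function, for example a Gaussian.
2. The maps $\psi$ and $\phi$ are Lipschitz. The loss $\mathcal R$ and its first two $\theta$-derivatives are continuous in $(\theta,x)$.
3. Training takes place in an open set $U$ of invertible encoders: for each $\theta\in U$ there is $c>0$ with $|f_W(x)-f_W(x')|\ge c|x-x'|$ on $\Omega$.

By Assumption 2, $c$ can be chosen uniformly on compact subsets of $U$. Assumptions 1 and 3 are quantitative forms of two hypotheses of [1], namely that $h$ is the intrinsic dimension and that the encoder has a left inverse.

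Let $x_1,\dots,x_N\sim\mu$ and $z_1,\dots,z_N\sim p$ be independent. Put $u_{ij}=f_W(x_i)-z_j$ and $\varepsilon=2\lambda/N^2$, with $\lambda>0$. Let $R$ and $\hat R$ be the population and sample means of $\mathcal R$. Up to terms independent of $\theta$, the two objectives of [1] are
$$L=R+\lambda\iint k\big(f_W(x)-f_W(x')\big)\,d\mu\,d\mu-2\lambda\int (k*p)(f_W(x))\,d\mu,\tag{1}$$
$$\hat L=\hat R+\frac{\lambda}{N(N-1)}\sum_{i\ne j}k\big(f_W(x_i)-f_W(x_j)\big)-\varepsilon\sum_{i,j}k(u_{ij}).\tag{2}$$
The initial parameter is independent of the sample and has a density $p_0$ on $U$.

For a list $\mathbf y=(y_1,\dots,y_m)$ of data points, we use the following notation.

- $\Pi_{\mathbf y}$ is the orthogonal projector onto the complement of the span of the $\phi(y_l)$.
- $G(\mathbf y)$ is the Gram determinant of these vectors, with $G(\emptyset)=1$.
- $P_{\mathbf y}(V,\gamma)=(V\Pi_{\mathbf y},\gamma)$ projects onto the parameter directions that fix the codes of $\mathbf y$.
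- $\Delta_{\mathbf y}=\operatorname{tr}(P_{\mathbf y}\nabla^2)$ is the Laplacian in those directions.

For a function $F$ on $\mathbb R^h$ and fixed vectors $a,b$, we have
$$G(\mathbf y,y)=G(\mathbf y)\,|\Pi_{\mathbf y}\phi(y)|^2,\qquad \Delta_{\mathbf y}\big[F(b+Wa)\big]=|\Pi_{\mathbf y}a|^2\,(\Delta F)(b+Wa).\tag{3}$$

On compact subsets of $U$, the first two $W$-derivatives of $k(f_W(x)-f_W(x'))$ are bounded by $C|x-x'|^{2-h}$. By Assumption 1, $|x-x'|^{-s}$ is integrable for every $s<h$. Hence $L\in C^2(U)$, and (3) gives
$$\Delta_{\mathbf y}L=\Delta_{\mathbf y}R+\Lambda_{\mathbf y},\qquad \Lambda_{\mathbf y}(W)=\operatorname{tr}\big(\Pi_{\mathbf y}A(W)\big),\qquad A(W)=2\lambda\int\phi\phi^{\top}p(f_W)\,d\mu.\tag{4}$$

### 2.1 Convergence properties

The gradient flow of (2) can reach $u_{ij}=0$ in finite time. The attraction is then infinite, and the pair $(i,j)$ stays *pinned*.

For a list $S$ of pairs, let $V_S$ be the affine space where $u_{ij}=0$ for all $(i,j)\in S$. Let $V_S^\circ$ be the part of $V_S\cap U$ where no other $u_{ij}$ vanishes. Let $\hat L_S$ be (2) without the terms $k(u_{ij})$, $(i,j)\in S$. We write $\Pi_S,P_S,G_S,\Delta_S$ for the objects attached to the data points of $S$. With pins $S$, training follows
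$$\dot\theta=-P_S\nabla\hat L_S(\theta),\qquad\theta\in V_S^\circ.\tag{5}$$

A run is *regular* on $[0,T]$ if it is continuous, starts without pins, acquires pins one at a time at times $0<t_1<\dots<t_m<T$, and otherwise obeys (5). Each starting point has at most one regular run. Appendix B shows that a regular run is the limit of ordinary gradient flows with softened kernels, so the pinning rule adds nothing to the model.

A new pin $(i,j)$ has $\Pi_S\phi(x_i)\neq0$, since otherwise $u_{ij}$ is constant on $V_S$. So $m\le r$, and after $r$ pins $W$ is *frozen*. The pins have distinct indices $i$. By Assumption 3, they almost surely have distinct indices $j$.

The limit of training will be the following Markov process, which we call the *pinned flow*. It starts from $p_0$ with an empty list $\mathbf y$, and
$$\dot\theta=-P_{\mathbf y}\nabla L(\theta),\qquad y\text{ is appended to }\mathbf y\text{ at rate }\;2\lambda\,|\Pi_{\mathbf y}\phi(y)|^2\,p(f_W(y))\,\mu(dy).\tag{6}$$
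Its total jump rate is $\Lambda_{\mathbf y}$. It *survives* if it exists in $U$ on all of $[0,T]$.

The *history* of either process consists of the path, the pinning times and the pinned data points. Histories form a disjoint union over $m$, with the uniform topology on paths.

**Theorem 1.** *Let $T>0$. For every bounded continuous function $\Phi\ge0$ of the history,*
$$\liminf_{N\to\infty}\mathbb E\big[\Phi(\text{training});\ \text{regular}\big]\ \ge\ \mathbb E\big[\Phi(\text{pinned flow});\ \text{survives}\big].\tag{7}$$
*If the pinned flow survives almost surely, then*

1. *training is regular on $[0,T]$ with probability tending to one;*
2. *its history converges in law to that of the pinned flow.*

*Proof.* The two conclusions follow by applying (7) to $1$, to $\Phi$ and to $\sup\Phi-\Phi$. To prove (7), we parameterize both processes by their end points.

**Step 1: the law of the pinned flow.** On the event of survival with $m$ pins, the starting point and the pins have law
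$$p_0(\theta(0))\,d\theta(0)\;e^{-\int_0^T\Lambda_{\mathbf y(t)}(W(t))\,dt}\prod_{l=1}^m2\lambda\,|\Pi_{(y_1,\dots,y_{l-1})}\phi(y_l)|^2\,p\big(f_{W(t_l)}(y_l)\big)\,\mu(dy_l)\,dt_l.\tag{8}$$
The code of $y_l$ is constant after $t_l$, so we may replace $W(t_l)$ by $W(T)$.

For fixed $\mathbf t=(t_l)$ and $\mathbf y$, the map $\theta(0)\mapsto\theta(T)$ has Jacobian $\exp(-\int_0^T\Delta_{\mathbf y(t)}L\,dt)$. By (4), changing to the variable $\theta=\theta(T)$ cancels the exponential in (8). Define
$$q_m(d\theta,d\mathbf y)=(2\lambda)^mG(\mathbf y)\prod_{l=1}^mp(f_W(y_l))\;\mu^{\otimes m}(d\mathbf y)\,d\theta .$$
Using (3), we obtain
$$\mathbb E[\Phi;\ \text{survives with }m\text{ pins}]=\iint p_0(\bar\theta(0))\,J\,\Phi\;dq_m\,d\mathbf t,\qquad J=e^{\int_0^T\Delta_{\mathbf y(t)}R(\bar\theta(t))\,dt}.\tag{9}$$
Here $\bar\theta$ solves the differential equation in (6) backward from $\bar\theta(T)=\theta$. In (9) and in (12) below, the integrand is zero if the backward path does not exist on $[0,T]$.

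**Step 2: the same change of variables for a fixed sample.** Let $\sigma_S$ be Lebesgue measure on $V_S$ multiplied by $\varepsilon^{|S|}G_S^{1-h/2}$, with $\sigma_S=0$ if $G_S=0$. By (3) and harmonicity, $\Delta_S\hat L_S=\Delta_S\hat R$ on $V_S^\circ$.

Fix a list $S_m$, with initial segments $S_l$. By Lemma 1 in Appendix A, a regular run $\hat\theta$ with these pins is determined by its end point $\theta$, its times $t_l$, and the unit vectors $\omega_l\in\mathbb R^h$ from which the codes arrive. Write $d\omega$ for the uniform probability on the sphere.

Fix $t$ and $l$, and consider runs on $[t,T]$ that begin with pins $S_l$ and end with pins $S_m$. Apply Liouville's theorem on the last time interval, and then Lemma 1 to each pin, starting from the last. This gives the injective change of variables
$$\sigma_{S_l}\big(d\hat\theta(t)\big)=\hat J_t\;\sigma_{S_m}(d\theta)\prod_{l'>l}dt_{l'}\,d\omega_{l'},\qquad \hat J_t=e^{\int_t^T\Delta_{S(s)}\hat R(\hat\theta(s))\,ds},\tag{10}$$
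where $S(s)$ is the list at time $s$.

**Step 3: averaging over the sample.** By exchangeability, all $(N!/(N-m)!)^2$ possible lists contribute equally. From now on take $S_m=((1,1),\dots,(m,m))$.

Let $\mathbb E^{\theta,\mathbf y}$ refer to the *planted* sample, in which $x_l=y_l$ and $z_l=f_W(y_l)$ for $l\le m$, and the other points are drawn as before. Expectations also include independent uniform directions $\omega_l$. For $q_m$-almost every $(\theta,\mathbf y)$, the planted sample almost surely satisfies $\theta\in V^\circ_{S_m}$.

The affine map $\theta\mapsto(f_W(x_l))_{l\le m}$ has normal Jacobian $G_{S_m}^{h/2}$. Integrating over $z_1,\dots,z_m$ by the coarea formula gives, for any function $F\ge0$ of $\theta$ and the sample,
$$N^{2m}\,\mathbb E\int F\,d\sigma_{S_m}=\int\mathbb E^{\theta,\mathbf y}[F]\,dq_m.\tag{11}$$
Together with (10) for $l=0$ and $t=0$, this yields
$$\mathbb E[\Phi;\ \text{regular with }m\text{ pins}]=c_{N,m}\iint\mathbb E^{\theta,\mathbf y}\big[p_0(\hat\theta(0))\,\hat J_0\,\Phi\big]\,dq_m\,d\mathbf t,\tag{12}$$
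where $c_{N,m}=\prod_{l=0}^{m-1}(1-l/N)^2$ is at most one and tends to one. The reference measures in (9) and (12) are the same. It remains to compare the backward paths.

**Step 4: the error along the backward path.** Fix a compact set $K\subset U$. Constants may depend on $K$ and $T$, but not on $N$. Put
$$e_S=|\nabla(\hat L_S-L)|+|\nabla^2(\hat R-R)|.$$
For $\theta\in K$, let $t_K$ be the infimum of the times $t$ such that $\hat\theta$ exists and lies in $K$ on $[t,T]$. Let $D=\int_{t_K}^Te_{S(t)}(\hat\theta(t))\,dt$. We claim that
$$\iint_{\theta\in K}\mathbb E^{\theta,\mathbf y}[D]\,dq_m\,d\mathbf t\longrightarrow0.\tag{13}$$

By (11), the left side equals $N^{2m}\mathbb E\iint D\,d\sigma_{S_m}d\mathbf t$. Fix $t$ and $l$, and consider the contribution at time $t$ of the runs with $S(t)=S_l$ and $t>t_K$. On these runs $\hat J_t\ge1/C$. So (10) bounds the contribution by
$$CN^{2m}\,\mathbb E\int_Be_{S_l}\,d\sigma_{S_l},$$
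where $B\subset K$ is the set of positions at time $t$ from which the remaining pins are exactly $(l+1,l+1),\dots,(m,m)$.

For large $N$, there are at least $cN^{2(m-l)}$ choices of the remaining pins. They give disjoint sets $B$ and, by exchangeability, equal expectations. Therefore the left side of (13) is at most
$$C\sum_{l\le m}N^{2l}\,\mathbb E\int_Ke_{S_l}\,d\sigma_{S_l}=C\sum_{l\le m}\int_{\theta\in K}\mathbb E^{\theta,\mathbf y}[e_{S_l}(\theta)]\,dq_l.$$

Since $q_l\le C\,d\theta\,\mu^{\otimes l}$, we may now fix $\theta$ and take all the $x_i$ independent with law $\mu$, with $z_j=f_W(x_j)$ for $j\le l$. The gradient of $\hat L_{S_l}$ contains at most $lN$ attraction terms with $j\le l$. By Assumption 3, each has expected norm at most $C\varepsilon\,\mathbb E|x_1-x_2|^{1-h}$, so together they contribute $O(1/N)$.

Up to a factor $1-l/N$, the other parts of $\nabla\hat L_{S_l}$ and $\nabla^2\hat R$ are one-sample or two-sample U-statistics. Their means add up to $\nabla L$ and $\nabla^2R$, respectively. Their kernels have $L^1$ norms bounded uniformly in $\theta\in K$. Such statistics converge in $L^1$, as one sees by truncating the kernel and computing the variance. Dominated convergence in $\theta$ proves (13).

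**Step 5: passing to the limit.** The backward path $\hat\theta$ cannot cease to exist while it is in $K$. Indeed, $\hat L_S$ increases backward in time, and $\{\hat L_S\ge c\}\cap V_S\cap K$ is a compact subset of $V_S^\circ$ for every real $c$. At each time $t_l$, Lemma 1 continues the path.

Consider end data $(\theta,\mathbf y,\mathbf t)$ for which $\bar\theta$ lies in the interior of $K$ on $[0,T]$. The two paths have the same end point and use the same projectors, and $\nabla L$ is Lipschitz on $K$. Gronwall's inequality gives $|\hat\theta-\bar\theta|\le CD$ on $[t_K,T]$. In particular, $t_K=0$ once $D$ is small enough.

By (13), on this set of end data, $\sup_t|\hat\theta-\bar\theta|\to0$ and $\hat J_0\to J$ in measure. If $p_0$ is continuous, bounded convergence shows that the lower limit of (12) is at least the integral (9) over this set. Let $K$ exhaust $U$ and sum over $m\le r$ to obtain (7). A general $p_0$ follows by approximation in $L^1$. ∎

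The pinned flow never increases $L$. It therefore survives whenever it starts in a compact connected component of a sublevel set of $L$ in $U$.

**Corollary 1.** *Assume that $p_0$ is carried by such a component and that $A$ is positive definite on it. Then the encoder freezes with probability tending to one, and its frozen value converges in law to a random matrix that has a density.*

*Proof.* Until the $r$-th pin, $\Lambda_{\mathbf y}$ is bounded below by a positive constant, so the pinned flow freezes almost surely. By (9), its frozen value has a density. Apply Theorem 1 and let $T\to\infty$. ∎

For a Gaussian prior, $A$ is positive definite as soon as the features are linearly independent in $L^2(\mu)$. Under the hypotheses of the corollary, **the trained encoder is inconsistent**. It does not concentrate near any closed null set, such as an isolated optimum or its orbit under rotations.

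The theorem has an electrostatic reading. Each of the $N^2$ pairs is a sink of strength of order $N^{-2}$. A larger sample makes each sink harder to hit, but it leaves the total flux unchanged. The probability of pinning a point is proportional to the squared norm of its residual feature vector. This is the pivot rule of randomly pivoted Cholesky [17], here with the moving reference measure $p(f_W)\mu$.

### 2.2 Generalization lower bounds

We now measure how much is learned before freezing. We train the MMD term alone, so $\mathcal R=0$ and $\theta=W$. This corresponds to a decoder that inverts the current encoder exactly.

**Theorem 2.** *Assume that $\mathcal R=0$.*

1. *For every $N\ge2$, every $T$ and every Borel set $B\subset U$,*
$$\Pr\{\text{regular on }[0,T],\ W(T)\in B\}\le\|p_0\|_\infty\int_B\det\big(I+TA(W)\big)\,dW.$$

2. *Let $W^*$ minimize $L$ on $U$, with $A(W^*)$ positive definite. Let $H=\nabla^2L(W^*)$ have rank $n$. Start from $W(0)=W^*+\delta\xi$, where $\xi$ is bounded and has a density, and the second-moment matrix of $H^{1/2}\xi$ is the identity on the range of $H$. Let $\mathcal E=L(\hat W)-L(W^*)$ if a regular run freezes at $\hat W$, and let $\mathcal E=0$ otherwise. Then*
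$$\liminf_{\delta\to0}\ \liminf_{N\to\infty}\ \frac{\mathbb E\,\mathcal E}{\mathbb E[L(W(0))-L(W^*)]}\ \ge\ \Big(1+\frac2n\Big)^{-r}\ \ge\ e^{-2r/n}.\tag{14}$$
*In the same iterated limit, the probability of freezing tends to one.*

*Proof.* For the first part, use (12) with $\hat J_0=1$. The ordered times have volume $T^m/m!$. By the Cauchy–Binet formula and its integral form, the quantity
$$\frac{(2\lambda)^m}{m!}\int G(\mathbf y)\prod_lp(f_W(y_l))\,\mu^{\otimes m}(d\mathbf y)$$
is the sum of the principal $m\times m$ minors of $A(W)$. Multiplying by $T^m$ and summing over $m$ gives $\det(I+TA)$.

For the second part, note that $n\ge1$, since $\operatorname{tr}H=\operatorname{tr}A(W^*)$ by (4). Fix $T$. By (7) and truncation, $\liminf_N\mathbb E\mathcal E$ is at least the expectation of $L(W(T))-L(W^*)$ for the pinned flow, on the event of survival with $r$ pins. Write this expectation using (8).

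Fix $(\xi,\mathbf t,\mathbf y)$ and let $\delta\to0$. The point $W^*$ is an equilibrium of every projected flow, so uniformly on $[0,T]$,
$$W(t)=W^*+\delta\zeta(t)+o(\delta),\qquad\dot\zeta=-P_{\mathbf y(t)}H\zeta,\qquad\zeta(0)=\xi.$$
Hence $\delta^{-2}(L(W(T))-L(W^*))\to\frac12|H^{1/2}\zeta(T)|^2$. The density of the pins converges to that of the pure jump process whose rates are evaluated at $W^*$. This process is independent of $\xi$. It makes $r$ jumps in finite time, because $A(W^*)$ is positive definite.

The vector $H^{1/2}\zeta$ solves a linear equation on the range of $H$, with matrix $-H^{1/2}P_{\mathbf y(t)}H^{1/2}$. This matrix vanishes after $t_r$. Let $M$ be the $n\times n$ propagator from time $0$ to time $t_r$. By (4), $\operatorname{tr}(P_{\mathbf y}H)=\Lambda_{\mathbf y}(W^*)$, and therefore
$$\det M=e^{-\Gamma},\qquad\Gamma=\int_0^{t_r}\Lambda_{\mathbf y(t)}(W^*)\,dt.$$
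Here $\Gamma$ is the sum of the $r$ holding times, each multiplied by its own jump rate. So it is a sum of $r$ independent standard exponential variables.

Averaging over $\xi$ and applying the arithmetic–geometric mean inequality to the singular values gives
$$\mathbb E_\xi|MH^{1/2}\xi|^2=\operatorname{tr}(M^\top M)\ge n\,e^{-2\Gamma/n}.$$
Apply Fatou's lemma and then let $T\to\infty$. We obtain
$$\liminf_{\delta\to0}\liminf_{N\to\infty}\delta^{-2}\,\mathbb E\mathcal E\ \ge\ \frac n2\,\mathbb Ee^{-2\Gamma/n}=\frac n2\Big(1+\frac2n\Big)^{-r}.$$
The denominator in (14) is $\frac n2\delta^2+o(\delta^2)$, which proves (14). The same argument with integrand $1$ gives the last assertion. ∎

The first part holds at every sample size. For bounded $p_0$ and $T\ge1$, it bounds by $Cs^{hr}$ the probability that a regular run ends within distance $sT^{-1/h}$ of a given point. The population flow, in contrast, approaches a nondegenerate minimizer exponentially fast.

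The second part covers local minimizers too, since $U$ may be shrunk. For a nondegenerate minimizer, $n=hr$ and the retained fraction is at least $e^{-2/h}$. Thus **near such a minimizer, training removes on average at most a fraction $2/h$ of the excess loss, for any number of features**. For $h=64$, more than 96% of it remains.

If $\psi=0$ and the prior is Gaussian, rotations give $h(h-1)/2$ null directions, and $r\ge h$ by Assumptions 1 and 3. If there are no other null directions, then $n\ge hr/2$ and the fraction is at least $e^{-4/h}$.

### 2.3 Criticality of the exponent

We now replace $k$ by $|u|^{-\beta}$ in (1) and (2). A *collision* occurs when $\min_{i,j}|u_{ij}|$ reaches zero.

**Theorem 3.** *Let $T>0$.*

1. *Assume that $0<\beta<h-2$ and that the gradient flow of $L$ almost surely exists in $U$ on $[0,T]$. Then the gradient flow of $\hat L$ has no collision on $[0,T]$ with probability tending to one. Its uniform distance to the flow of $L$ with the same start tends to zero in probability.*

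2. *Assume that $h-2<\beta<h-1$ and that $\operatorname{tr}A>0$ on $U$. Then a collision occurs before time $T$ with probability tending to one.*

*Proof.* By approximation, we may assume that $p_0$ is bounded and compactly supported in the interior of a compact set $K\subset U$.

In the first case $\beta+2<h$, so the kernels in (2) and their first two derivatives are integrable. As in Step 4 above,
$$\int_K\mathbb E\,e\,d\theta\to0,\qquad\text{where } e=|\nabla(\hat L-L)|+|\Delta(\hat L-L)|.$$
Also, for each $N$, the function $Z=\sum_{i,j}|u_{ij}|^{-\beta-2}$ satisfies $\int_K\mathbb EZ\,d\theta<\infty$.

Let $\tau$ be the earliest of four times: $T$, the exit from $K$, the first collision, and the time when $\int_0^t|\Delta\hat L|$ reaches $b=1+T\sup_K|\Delta L|$. Given the sample, Liouville's theorem bounds the density of $\theta(t)$ on $\{t<\tau\}$ by $e^b\|p_0\|_\infty$. Hence $\int_0^\tau e\,dt\to0$ in mean, and $\int_0^\tau Z\,dt<\infty$ almost surely.

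The minimal distance $\rho=\min|u_{ij}|$ satisfies $|\frac{d}{dt}\ln\rho|\le C'Z$, with $C'$ depending on the sample. So almost surely there is no collision at $\tau$. The level $b$ is reached only if $\int_0^\tau e\,dt\ge1$, which has vanishing probability. Finally, when the population path stays in the interior of $K$, Gronwall's inequality bounds the distance between the paths by $C\int_0^\tau e\,dt$. An exit from $K$ then also has vanishing probability. Letting $K$ exhaust $U$ proves the first part.

In the second case $\Delta|u|^{-\beta}=c|u|^{-\beta-2}$ with $c>0$. On $K$, away from collisions,
$$\Delta\hat L\le C+\frac C{N^2}\sum_{i\ne j}|x_i-x_j|^{-\beta}-c\,\varepsilon\sum_{i,j}|\phi(x_i)|^2|u_{ij}|^{-\beta-2}.$$
The middle term is bounded in mean. In the last term, truncate $|u_{ij}|^{-\beta-2}$ at a level $b$. The truncated average is uniformly Lipschitz in $W$, so it converges to its mean uniformly on $K$, in probability. As $b\to\infty$, this mean increases to infinity at every point, because $\beta+2>h$ and $\operatorname{tr}A>0$. By compactness, it does so uniformly. Thus $M_N=-\sup_K\Delta\hat L\to\infty$ in probability.

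By Liouville's theorem, the starting points that remain in $K$ without collision up to time $t$ have volume at most $|K|e^{-M_Nt}$. When $M_N\ge0$, the density before exit or collision is at most $\|p_0\|_\infty$. The expected length travelled on this event, up to exit, collision or time $t$, is therefore at most
$$t\,\|p_0\|_\infty\int_K\mathbb E|\nabla\hat L|\,d\theta\le Ct,$$
where we used $\beta+1<h$. So a collision occurs before time $t$ with probability at least $1-Ct-o(1)$. Since $t\le T$ can be taken arbitrarily small, the second part follows. ∎

The first part does not use linearity in $W$. Its proof applies to any encoder that is jointly continuous with its first two parameter derivatives and satisfies Assumption 3 uniformly on compact sets. Therefore **any smaller positive exponent restores the population dynamics**. The face experiments of [1] use $\beta=2$, which lies in this range whenever $h>4$.

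Theorems 1 and 2 concern full-batch gradient flow with a fixed prior sample and a fixed number of features. They do not cover minibatches, encoders that fold the data, or the training of hidden encoder layers. In the last case the empirical MMD is no longer harmonic in the parameters, and we do not determine the limit.

## 3 Related Work

Coulomb kernels were proposed for unsupervised learning in [3], for adversarial networks in [4], and for autoencoders in [1]. The landscape analysis of [1] treats the $N$ codes as free variables. Recent convergence results also concern free particles or free densities. Exponential convergence of the Coulomb Wasserstein flow on compact spaces is proved in [5, 6], and [7] obtains particle approximations that are uniform in time. In [7] the target is a smooth density, so there are no sinks. Our results show that the approximation fails, already on bounded time intervals, when the target is sampled and the codes share finitely many parameters.

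Another line of work studies parametric estimation. Minimum MMD estimators with regular kernels are consistent [8], and [9] gives conditional guarantees for computing them with Gaussian and Matérn kernels. For regular losses, empirical gradients and Hessians converge uniformly [10]. In our setting the empirical gradient converges at each fixed parameter, yet the flow has a different, random limit.

The closest earlier work is on gravitational allocation [11, 12, 13], where one point moves in the Newtonian field of many sinks. We take from it the use of Liouville's theorem to measure basins. In particular, Holden, Peres and Zhai [13, Lemma 12] show that the capture time on the sphere is exactly exponential. Poisson flow models [14] use the same flux balance for generation. These results concern a single capture by a point sink, which corresponds to $r=1$ with a constant feature. Theorem 1 treats successive captures by intersecting affine subspaces, in the presence of repulsion and a decoder, and identifies their joint limit.

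Proving a lower bound on well-behaved histories and concluding by conservation of mass is an idea from Gallavotti's derivation of the linear Boltzmann equation [15]. Obstacles that stop particles are treated in a similar scaling in [16]. Those obstacles have finite range, whereas the sinks here also generate the limiting drift. The selection rule in (6) is known as an algorithm [17], but to our knowledge it has not been derived from a gradient flow. The bounded-density argument in Theorem 3 is in the spirit of [18].

## 4 A Solvable Example

Let $\mu$ be uniform on a centered ball of $\mathbb R^h$, let $p$ be the standard Gaussian, and let $\mathcal R=0$. We train only a bias, $f_W(x)=x+W$, so $r=1$ and $U=\mathbb R^h$. Let $\nu$ be the radial density of $z-x$, and put $F(s)=\Pr\{|z-x|\le s\}$. Up to a constant, $L=-2\lambda\,k*\nu$, and its minimizer is $W^*=0$.

By Newton's theorem, the population flow moves radially inward with speed $2\lambda F(|W|)/(\mathcal S_h|W|^{h-1})$. Therefore
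$$\frac d{dt}\ln F(|W|)=-2\lambda\,\nu(W)=-\Lambda_\emptyset(W).$$
By Theorem 1, the limiting frozen value $W_\infty$ has the direction of $W(0)$, and
$$\Pr\{|W_\infty|\le s\mid W(0)\}=\frac{F(s)}{F(|W(0)|)},\qquad s\le|W(0)|.$$

From a distant, rotation-invariant start, the law of $W_\infty$ approaches that of $z_1-x_1$. Training on infinitely many samples is then only as accurate as matching one data point to one prior sample.

From a start close to the optimum, $(|W_\infty|/|W(0)|)^h$ becomes uniform on $[0,1]$. The retained fraction of the excess loss then tends to $h/(h+2)$. For $h>2$ the loss is bounded, so expectations converge as $N\to\infty$, and the first inequality in (14) is an equality.

## 5 Conclusions

We have determined the large-sample behaviour of last-layer training for Coulomb autoencoders. (i) The limit is a population gradient flow interrupted by random pins, and it freezes after one pin per feature. (ii) The pinning rate equals the rate at which the regularizer contracts volumes, which gives a sharp lower bound on the remaining loss. (iii) The Coulomb exponent separates the power kernels that reproduce population training from those that are captured immediately.

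## A Flux into a pin

**Lemma 1.** *Fix the sample. Let $S'$ be $S$ followed by $(i,j)$, with $G_{S'}>0$.*

1. *For each $\theta\in V_{S'}^\circ$ and each unit vector $\omega$, exactly one maximal solution of (5) reaches $\theta$ at a given time with $u_{ij}/|u_{ij}|\to\omega$. Every solution that reaches $V_{S'}^\circ$ is of this form.*

2. *Let $X(s,\theta,\omega)$ be its position a time $s>0$ before arrival, where defined. Then $X$ is injective, and it pulls $\sigma_S$ back to*
$$\exp\Big(\int_0^s\Delta_S\hat R\big(X(s',\theta,\omega)\big)\,ds'\Big)\,ds\,d\omega\,\sigma_{S'}(d\theta).$$

*Proof.* Put $a=|\Pi_S\phi(x_i)|$ and $e=\Pi_S\phi(x_i)/a$. Every point of $V_S$ is uniquely $w+(ve^\top,0)$, with $w\in V_{S'}$ and $v\in\mathbb R^h$. These coordinates are orthonormal, and $u_{ij}=av$. Near $V_{S'}^\circ$, equation (5) reads
$$\dot v=-\frac{\alpha\,v}{\mathcal S_h|v|^h}+b_1(v,w),\qquad\dot w=b_2(v,w),\qquad\alpha=\varepsilon a^{2-h},$$
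where $(b_1,b_2)=-P_S\nabla\hat L_{S'}$ is $C^1$ across $v=0$.

Write $v=\rho\omega$ and change time by $dt=\rho^{h-1}d\tau$. Then
$$\rho'=-\frac\alpha{\mathcal S_h}+\rho^{h-1}\,b_1\cdot\omega,\qquad\omega'=\rho^{h-2}\big(b_1-(b_1\cdot\omega)\omega\big),\qquad w'=\rho^{h-1}b_2.$$
Since $h\ge2$, this vector field is $C^1$ across $\{\rho=0\}$ and transverse to it. This proves the first part. Injectivity of $X$ follows from forward uniqueness.

In these coordinates, $\sigma_S=\varepsilon^{|S|}G_S^{1-h/2}\,\mathcal S_h\rho^{h-1}d\rho\,d\omega\,dw$. Its inward flux through $\{\rho=\rho_0\}$, in the original time, is
$$\varepsilon^{|S|}G_S^{1-h/2}\big(\alpha+O(\rho_0^{h-1})\big)\,d\omega\,dw.$$
Because $G_{S'}=a^2G_S$, this tends to $d\omega\,\sigma_{S'}(dw)$ as $\rho_0\to0$.

The divergence of (5) along $V_S$ is $-\Delta_S\hat R$. By Liouville's theorem, flowing the hypersurface $\{\rho=\rho_0\}$ backward pulls $\sigma_S$ back to the product of $ds$, the flux, and $\exp\int\Delta_S\hat R$. As $\rho_0\to0$, the transit map from $\{\rho=0\}$ to $\{\rho=\rho_0\}$ tends locally to the identity in $C^1$, and the transit time tends to zero. The second part follows. ∎

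## B Softened kernels

Let $k_\eta$ be smooth, radial and nonincreasing in $|u|$, with $k_\eta=k$ for $|u|\ge\eta$.

**Proposition 1.** *Fix a sample of distinct points and a regular run $\theta$ on $[0,T]$. Let $\theta^\eta$ be the ordinary gradient flow of (2) with kernel $k_\eta$ and the same start. Then $\theta^\eta\to\theta$ uniformly on $[0,T]$ as $\eta\to0$.*

*Proof.* For small $\eta$, the two flows coincide on any compact time interval before the first pin. Suppose that convergence holds locally uniformly on $[0,t_l)$. Let $S=S_l$ and fix $t'\in(t_l,t_{l+1})$, or $t'=T$ if this is the last pin.

Choose a compact neighbourhood $K\subset U$ of $\theta([t_l,t'])$ on which no $u_{ij}$ with $(i,j)\notin S$ vanishes. For small $\eta$, softening changes only the terms of $S$ on $K$. Write $\theta^\eta=w+v$, with $w\in V_S$ and $v$ normal to $V_S$. The gradients of the pinned terms are normal to $V_S$. Hence, while $\theta^\eta\in K$,
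$$\dot w=-P_S\nabla\hat L_S(w+v),\qquad\frac12\frac d{dt}|v|^2\le C|v|+\varepsilon\sum_{(i,j)\in S}u_{ij}\cdot\nabla k_\eta(u_{ij}).$$
Every summand is nonpositive, and $\max_S|u_{ij}|$ is comparable to $|v|$. At $|v|=\delta$, with $\eta<c\delta$, the right side is therefore at most $C\delta-c\delta^{2-h}$. This is negative for small $\delta$.

Choose $s\in(t_l-\delta,t_l)$ such that $\theta$ stays within $\delta/2$ of $\theta(t_l)$ on $[s,t_l]$. For small $\eta$ we have $|\theta^\eta(s)-\theta(t_l)|<\delta$. From time $s$ on, $|v|\le\delta$ as long as $\theta^\eta\in K$. Gronwall's inequality for $w$ then gives $|\theta^\eta-\theta|\le C\delta$ on $[s,t']$, which also keeps $\theta^\eta$ in $K$. Letting $\delta\to0$ completes the induction. ∎
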